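\documentclass[a4paper,11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Individual convergence rates in efficient global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient global optimization seeks the minimum of a function $f$ from a small number of exact observations. Over a ball in the reproducing-kernel Hilbert space of a prior with smoothness $\nu$, in $d$ dimensions, the minimax loss is of order $n^{-\nu/d}$. A fixed grid already attains this rate, so it says nothing about the value of adaptive methods. We ask what can be achieved when $f$ is held fixed as $n$ grows.

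We give a formula for the number of observations needed, at every accuracy and up to log factors, in terms of the volumes of the near-optimal sets of $f$. It is attained by a multistart form of expected improvement, and by a second algorithm which does not know $\nu$. No strategy does better on all functions sharing those volumes. When $f$ has near-optimality dimension exactly $\kappa$, the optimal rate has exponent $\nu d/(\kappa(d-\kappa))$, in place of the classical $\nu/\kappa$.

It follows that no function is minimax-hard at all times. The slowest rate to which a single function can permanently hold the best strategy has exponent $\nu/d$ for non-adaptive designs, $\min(\nu/d+1/2,\,4\nu/d)$ for deterministic strategies, and $4\nu/d$ for randomized strategies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f$ be a smooth function on $X=[0,1]^d$, possibly with many local minima, whose values are expensive to compute. An optimization strategy observes $z_n=f(x_n)$ at points of its choosing, and after each observation names a guess $x_n^*$ at the minimizer. We want to know how quickly $f(x_n^*)$ can be made to approach $\min f$, and which strategies achieve this.

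The usual method is expected improvement \citep{jones}, which models $f$ by a Gaussian process, and the usual theory is minimax. For a prior of smoothness $\nu$, \citet{bull} showed that the best worst-case loss over a ball in its reproducing-kernel Hilbert space $\Hs$ is of order $n^{-\nu/d}$. He proved that expected improvement nearly attains this rate when $\nu\le1$, and \citet{vp} have recently proved that it does so for all $\nu$.

However, the same rate is attained by the naive strategy which observes $f$ on a grid and minimizes an interpolant. \citet[\S4]{bull} therefore asked for a way of measuring performance under which naive strategies are less successful. He also asked how to optimize functions of unknown smoothness.

One response is to use the size of the near-optimal sets of $f$. If the points within $h^\nu$ of the minimum value can be covered by $h^{-\kappa}$ cubes of side $h$, then branch-and-bound methods converge at rate $n^{-\nu/\kappa}$. Bounds of this kind were developed for Lipschitz and related classes by \citet{perev}, \citet{munos}, \citet{mv} and \citet{bgv}, and under noise by \citet{ksu} and \citet{bmss}. They are known to be sharp in several senses: over functions of dimension at most $\kappa$ \citep{bmss}, over shrinking neighbourhoods of $f$ \citep{wbs}, and for strategies which must certify their error \citep{bcg,zhao}. These lower bounds hide a narrow dip in the function, at a scale depending on the accuracy required. They do not tell us how long it takes to find a good point of one fixed function.

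We will show that this can take polynomially less time, and determine how much less. Let $V(t)$ be the volume of the points within distance $t^{1/\nu}$ of $\{f\le\min f+t\}$. Up to log factors, the classical bound on the cost of accuracy $\eps$ is
\[M(\eps)=\sup_{\eps\le t\le1}V(t)\,t^{-d/\nu}.\]
We prove that the optimal cost is instead
\[N(\eps)=M\big(V(\eps)^{\nu/d}\big).\]
The upper bound holds for every $f\in\Hs$. It is attained by expected improvement, provided the criterion is maximized near a fixed pool of random starting points, and it can also be attained without knowing $\nu$. The lower bound holds for every possible $V$, using one function for all accuracies.

This gives a result which makes no reference to the shape of $f$. On every $f\in\Hs$, the loss repeatedly falls to $n^{-4\nu/d+o(1)}$, the fourth power of the minimax rate, and the number four cannot be improved. We also find the corresponding exponent for deterministic strategies, $\min(\nu/d+1/2,\,4\nu/d)$, and for naive strategies, $\nu/d$. Adaptivity and randomization, neither of which affects the minimax rate, can thus be valued exactly on the same space $\Hs$.

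Several of the ideas involved have appeared elsewhere. That success can be much cheaper than its verification was shown in active learning by \citet{bhv}, and \citet{bcg} point out the same gap for constant objectives. Subsampling is a known way of exploiting many good arms in a bandit problem \citep{kj}, and \citet{hfw} analyse random search through the volumes of near-optimal sets. Lower bounds for a single function go back at least to \citet{agk} in regression, and to \citet{kleinberg}, who used randomly nested bumps, in bandit problems. Those bounds hold along a subsequence of times, whereas ours hold at all large times. To our knowledge, the formula for $N$, and the deterministic and randomized exponents, are new.

Table~\ref{tab:notation} lists our notation. Distances in $X$ are taken in the supremum norm. The cubes of level $j$ are the $2^{dj}$ closed dyadic cubes in $X$ of side $2^{-j}$. We write $O^*$, $\Omega^*$ and $\Theta^*$ for bounds holding up to a power of $\log(1/\eps)$ as $\eps\to0$, or of $\log n$ as $n\to\infty$. The power depends only on $\nu$ and $d$. Other constants may depend on $f$, and in almost sure statements may be random.

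Section~\ref{sec:ei} describes the strategies we consider. Our results are in Section~\ref{sec:rates}, and Section~\ref{sec:conc} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\begin{table}
\centering
\begin{tabular}{cl}
\toprule
\multicolumn{2}{l}{Section~\ref{sec:ei}}\\
\midrule
$r_n$, $T(\eps)$ & loss from time $n$ onwards, and time to reach loss $\eps$\\
$\Hs$ & Sobolev space $H^{\nu+d/2}(X)$\\
$\sigma$, $\theta$ & scale and length-scales of the prior\\
$\hat f_n$, $\sigma^2s_n^2$ & posterior mean and variance\\
$z_n^*$, $EI_n$ & least observed value, and expected improvement\\
$D_{k,l}$ & union of $2^k$ random cubes of radius $2^{-l}$\\
\midrule
\multicolumn{2}{l}{Section~\ref{sec:rates}}\\
\midrule
$S_f(t)$ & points with value at most $\min f+t$\\
$V_f(t)$ & volume of the $t^{1/\nu}$-neighbourhood of $S_f(t)$\\
$M_V$, $N_V$ & classical and optimal costs for the profile $V$\\
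\bottomrule
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\section{Expected Improvement}
\label{sec:ei}

A strategy chooses $x_{n+1}$ and $x_n^*$ in $X$ as measurable functions of $z_1,\dots,z_n$ and a random seed. It is \emph{deterministic} if it does not use the seed. It is \emph{naive} if the design points $x_n$ depend only on the seed; the guesses $x_n^*$ may still depend on the data. We measure performance by
\[r_n:=\sup_{m\ge n}f(x_m^*)-\min f,\qquad T(\eps):=\inf\{n\ge1:r_n\le\eps\}.\]
The supremum denies credit for a lucky guess which is later abandoned. For a strategy reporting its best observation, $r_n$ is the usual loss $z_n^*-\min f$, where $z_n^*:=\min_{i\le n}z_i$.

\subsection{Gaussian Process Models}

Fix $0<\nu<\infty$. Let $K$ be a continuous, integrable, symmetric kernel on $\R^d$ with $K(0)=1$, whose Fourier transform lies between two positive multiples of $(1+\norm{\xi}_2^2)^{-\nu-d/2}$. The Mat\'ern kernel of smoothness $\nu$ is the standard example. As in \citet{bull}, our prior has a constant mean, itself given a flat prior, and covariance $\sigma^2K_\theta(x-y)$, where $K_\theta(t)=K(t_1/\theta_1,\dots,t_d/\theta_d)$.

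The reproducing-kernel Hilbert space of $K_\theta$ on $X$ is the Sobolev space $\Hs:=H^{\nu+d/2}(X)$, whose members we take to be continuous \citep[Lemmas 1--3]{bull}. Its norm $\norm{\cdot}_\theta$ is equivalent to the Sobolev norm $\norm{\cdot}_\Hs$. By our assumption on the Fourier transform, the equivalence is uniform over compact sets of $\theta\in(0,\infty)^d$.

Given $n$ observations, $f(x)$ has a normal posterior with mean $\hat f_n(x)$ and variance $\sigma^2s_n^2(x)$. Writing $K_x:=K_\theta(\cdot-x)$, we have
\begin{equation}
\label{eq:post}
s_n(x)=\min_{\sum\lambda_i=1}\Big\lVert K_x-\sum_{i=1}^n\lambda_iK_{x_i}\Big\rVert_\theta\le2,
\qquad
|f(x)-\hat f_n(x)|\le s_n(x)\norm f_\theta .
\end{equation}
The first statement is the description of $\hat f_n$ as a best linear unbiased predictor, and the second is \citet[Lemma 6]{bull}.

The expected improvement $EI_n(x)$ is the posterior mean of $(z_n^*-f(x))^+$. When $s_n(x)>0$,
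\begin{equation}
\label{eq:ei}
EI_n(x)=\sigma s_n(x)\,\tau\bigg(\frac{z_n^*-\hat f_n(x)}{\sigma s_n(x)}\bigg),\qquad\tau(u):=u\Phi(u)+\varphi(u),
\end{equation}
where $\Phi$ and $\varphi$ are the standard normal distribution function and density. If $\norm f_\theta\le R$, then by \citet[Lemma 8]{bull},
\begin{equation}
\label{eq:eibounds}
\frac{\tau(-R/\sigma)}{\tau(R/\sigma)}(z_n^*-f(x))^+\le EI_n(x)\le(z_n^*-f(x))^++(R+\sigma)s_n(x).
\end{equation}

\subsection{Multistart Strategies}

In its ideal form, expected improvement maximizes $EI_n$ over all of $X$. Implementations usually search near a number of random starting points. Such inexact maximization is normally treated as an error to be controlled \citep[see][]{klc}. We will see that it can improve the rate of convergence, if the starting points are kept from one step to the next.

Let $U_1,U_2,\dots$ be independent and uniform on $X$. For integers $k,l\ge0$, set
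\[D_{k,l}:=\{x\in X:\norm{x-U_i}_\infty\le2^{-l}\text{ for some }i\le2^k\}.\]

\begin{definition}
\label{def:ms}
A \emph{multistart EI} strategy draws the $U_i$ once, and observes $f$ on a finite, non-empty initial design. At each later step, it:
\begin{enumerate}
\item draws a fresh pair $(k,l)$, with probability proportional to $(k+1)^{-2}(l+1)^{-2}$;
\item chooses $x_{n+1}$ to maximize $EI_n$ over $D_{k,l}$; and
\item reports its best observation.
\end{enumerate}
\end{definition}

As $D_{k,0}=X$, a fixed proportion of the steps are those of ordinary expected improvement.

The parameters $\sigma$ and $\theta$ may be fixed, or estimated by the robust method of \citet[Definition 3]{bull}. In that method, $\hat\theta_n$ is any estimate confined to a compact subset of $(0,\infty)^d$, and $\hat\sigma_n$ is the least $\hat\theta_n$-norm of a function interpolating the data up to an additive constant. We then extend the initial design by uniform random points until two different values have been seen. Unless $f$ is constant, this takes an almost surely finite time. Afterwards, by the equivalence of norms, $\hat\sigma_n$ stays bounded away from zero and infinity for any $f\in\Hs$.

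\section{Convergence Rates}
\label{sec:rates}

For any one function, there is a strategy which guesses its minimizer at once. A meaningful rate for $f$ must therefore also be attained on functions resembling $f$. We will compare $f$ with the functions whose near-optimal sets have the same sizes, wherever those sets may lie.

\subsection{Near-Optimal Sets}

Set $S_f(t):=\{x\in X:f(x)\le\min f+t\}$, and for $0<t\le1$, define
\[V_f(t):=\operatorname{vol}\{x\in X:\operatorname{dist}(x,S_f(t))\le t^{1/\nu}\}.\]
We use the distance $t^{1/\nu}$ because a cube of that size can be searched to accuracy $O(t)$ with a bounded number of observations.

Call $V:(0,1]\to(0,1]$ a \emph{profile} if it is non-decreasing and right-continuous, and $V(t)\ge t^{d/\nu}$. Each $V_f$ is a profile, right-continuity following from the compactness of $X$. Given a profile, define
\[M_V(\delta):=\sup_{\delta\le t\le1}V(t)t^{-d/\nu},\qquad N_V(\eps):=M_V\big(V(\eps)^{\nu/d}\big),\]
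and write $N_f$ for $N_{V_f}$. The function $N_V$ is non-increasing, and $1\le N_V(\eps)\le M_V(\eps)\le\eps^{-d/\nu}$. As $V$ is monotone, we also have
\begin{equation}
\label{eq:N}
N_V(\eps)=\sup_{\eps\le t\le1}\min\bigg(\frac{V(t)}{t^{d/\nu}},\frac{V(t)}{V(\eps)}\bigg).
\end{equation}
The first term in the minimum is the cost of searching $S_f(t)$ exhaustively. The second is the number of random points near $S_f(t)$ needed to land near $S_f(\eps)$. From \eqref{eq:N}, if $V_f=\Theta^*(V)$, then $N_f=\Theta^*(N_V)$.

\subsection{Optimal Rates}

We start with the lower bound. The strategy may depend on $V$, while the function we construct does not depend on $\eps$.

\begin{theorem}
\label{thm:lower}
Let $V$ be a profile, and $R>0$. For any strategy, there exists $f$ with $\norm f_\Hs\le R$ and $V_f=\Theta^*(V)$, on which almost surely
\[T(\eps)=\Omega^*(N_V(\eps)).\]
For a naive strategy, there exists such an $f$ on which almost surely $T(\eps)\ge\eps^{o(1)}/V(\eps)$.
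\end{theorem}

Multistart EI matches this bound for all profiles at once, up to log factors in the time and a constant factor in the accuracy.

\begin{theorem}
\label{thm:ei}
For any $f\in\Hs$, a multistart EI strategy almost surely satisfies
\[T(4\eps)=O^*(N_f(\eps)).\]
\end{theorem}

The reason is that about $1/V_f(\eps)$ starting points suffice to place one near $S_f(\eps)$. Of these, only about $V_f(t)/V_f(\eps)$ lie near $S_f(t)$, and expected improvement spends little time on the others. The gain has no polynomial cost in the worst case: with fixed parameters, the proof also shows that the expected loss is $O^*(n^{-\nu/d})$, uniformly over balls in $\Hs$.

Say that $f$ has \emph{dimension} $\kappa\in[0,d]$ if $V_f(t)=t^{(d-\kappa)/\nu+o(1)}$ as $t\to0$. Equivalently, the least number of cubes of side $h$ covering $S_f(h^\nu)$ is $h^{-\kappa+o(1)}$.

\begin{corollary}
\label{cor:rates}
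For a multistart EI strategy, and any $f\in\Hs$, the following hold almost surely.
\begin{enumerate}
\item If $f$ has dimension $0<\kappa<d$, then as $n\to\infty$,
\[r_n\le n^{-\frac{\nu d}{\kappa(d-\kappa)}+o(1)},\]
and no strategy attains a larger exponent on all such $f$. If $f$ has dimension $0$ or $d$, then $r_n$ decays faster than any power of $n$.
\item Let $0<a<4\nu/d$. There is a constant $C$, depending only on $ad/\nu$, such that for all large $n$,
\[r_m\le m^{-a}\quad\text{for some }m\in[n,n^C].\]
\end{enumerate}
\end{corollary}

The classical exponent $\nu/\kappa$ is therefore suboptimal for every $\kappa>0$. It also gives the wrong order of difficulty. The hardest dimension is $d/2$, and beyond that point, flatter functions are easier. At $\kappa=d/2$, the branch-and-bound cost $M_V(\eps)$ and the random-search cost $1/V(\eps)$ are both about $\eps^{-d/2\nu}$, the square of the optimal cost.

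The second part of the corollary needs no assumption on the shape of $f$, but cannot be extended to all times $m$. Let $\eps_k=2^{-k!}$, and take $V=\eps_k^{d/\nu}$ on $[\eps_{k+1},\eps_k)$, with $V=1$ on $[\eps_1,1]$. Then $N_V(\eps_k/2)=\eps_k^{-d/\nu+o(1)}$, so by Theorem~\ref{thm:lower}, a single function can force the minimax exponent at a sparse sequence of times.

\subsection{Unknown Smoothness}

Multistart EI requires a choice of $\nu$. We next give a strategy which does not. Like the algorithm of \citet{bgv}, it refines the cubes whose values rank lowest, and so needs no bound on the norm of $f$. To make use of higher smoothness, we value cubes by polynomial interpolation.

To \emph{probe} a cube $Q$ at degree $q\ge1$, observe $f$ on the regular grid of $(q+1)^d$ points in $Q$, and interpolate by a polynomial of degree at most $q$ in each variable. Then observe $f$ at a minimizer of that polynomial over $Q$, and call the result $v(Q)$. Ties, here and below, are broken by any fixed rule.

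\begin{definition}
\label{def:beam}
For positive integers $q,J,b$, a \emph{run} probes cubes at degree $q$, as follows.
\begin{enumerate}
\item Keep the cube $X$ at level $0$. For $j=1,\dots,J$, probe the cubes of level $j$ inside those kept at level $j-1$. Keep the $2^b$ of least value $v$, or all of them if there are fewer.
\item Inside each cube kept at any level, probe $J$ cubes of level $J$, chosen independently and uniformly.
\end{enumerate}
\emph{Random beam search} works in stages $k=1,2,\dots$, performing in stage $k$ every run with $q^{d+2}J^4b^22^b\le2^k$. It always reports its best observation. \emph{Deterministic beam search} is the same strategy with step 2 omitted.
\end{definition}

\begin{theorem}
\label{thm:beam}
For every $\nu>0$ and $f\in H^{\nu+d/2}(X)$, random beam search almost surely satisfies $T(4\eps)=O^*(N_f(\eps))$. Corollary~\ref{cor:rates} thus holds for this strategy too.
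\end{theorem}

Ignorance of the smoothness therefore costs at most log factors, whatever the profile.

\subsection{Naive and Deterministic Strategies}

Both of our optimal strategies are randomized, and this is necessary.

\begin{theorem}
\label{thm:det}
For any deterministic strategy, there exists $f\in\Hs$ with $V_f\ge\frac12$, on which $r_n=\Omega^*(n^{-\nu/d-1/2})$.
\end{theorem}

This applies to exactly maximized expected improvement, given a fixed initial design and fixed rules for estimating parameters and breaking ties. On the same function $N_f$ is bounded, so multistart EI converges faster than any power of $n$.

We can now compare the three classes of strategy over the whole of $\Hs$. Define
\[\alpha:=\limsup_{n\to\infty}\frac{\log(1/r_n)}{\log n}.\]
Thus $\alpha\le a$ means that $f$ holds the strategy to loss at least $n^{-a-o(1)}$ at all large times. If the loss follows a power law, $\alpha$ is its exponent. Say a class of strategies has \emph{individual exponent} $a$ if:
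\begin{enumerate}
\item some strategy in the class has $\alpha\ge a$ almost surely, for every $f\in\Hs$; and
\item every strategy in the class has $\alpha\le a$ almost surely, for some $f\in\Hs$.
\end{enumerate}

\begin{theorem}
\label{thm:exponents}
For all $\nu>0$ and $d\ge1$, the individual exponents are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Class & Exponent & Attained by\\
\midrule
naive & $\nu/d$ & interpolation on a fixed design\\
deterministic & $\min(\nu/d+1/2,\,4\nu/d)$ & deterministic beam search\\
all strategies & $4\nu/d$ & multistart EI, random beam search\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

All three classes have minimax exponent $\nu/d$. By contrast, adaptivity always improves the individual exponent, and randomization improves it further precisely when $\nu>d/6$.

\section{Conclusions}
\label{sec:conc}

We have found the cost of optimizing a fixed function, as determined by the volumes of its near-optimal sets. This gives an answer to both questions of \citet{bull} raised in the introduction. Naive strategies are polynomially suboptimal, on the same space where they are minimax, and the optimal cost can be attained without knowing the smoothness. Expected improvement attains it after a change only to the set over which the criterion is maximized.

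Our results have limits. They are asymptotic, and we have not tried to optimize the log factors. A strategy may be unable to tell that it has reached a good point, so the results give no stopping rule. The lower bound concerns the hardest function with a given profile, and further structure, such as convexity, can make a function much easier.

We have also left open the individual exponent of exactly maximized expected improvement. From a deterministic start, it is subject to the deterministic bound in Theorem~\ref{thm:exponents}. We do not know whether it attains that bound, or whether a random initial design alone allows it to do better.

\appendix

\section{Proofs}
\label{sec:proofs}

Below, $c$ and $C$ denote positive constants which may change from line to line, and do not depend on the accuracy. We write $S(t)$ for $S_f(t)$.

\subsection{Near-Optimal Sets}

We first relate volumes to covering numbers.

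\begin{lemma}
\label{lem:cover}
For $0<t\le1$, the set $S(t)$ can be covered by at most $2^dV_f(t)t^{-d/\nu}$ cubes of side $2t^{1/\nu}$. Any cover by cubes of side at most $t^{1/\nu}$ has at least $3^{-d}V_f(t)t^{-d/\nu}$ members.
\end{lemma}

\begin{proof}
Let $h=t^{1/\nu}$, and take a maximal subset of $S(t)$ with pairwise distances greater than $h$. The balls of radius $h$ about its points cover $S(t)$. The balls of radius $h/2$ are disjoint, and each contributes at least $(h/2)^d$ to $V_f(t)$. For the second claim, the $h$-neighbourhood of a cube of side at most $h$ has volume at most $(3h)^d$.
\end{proof}

We will also use a classical result on piecewise-polynomial approximation.

\begin{lemma}
\label{lem:poly}
For a cube $Q$, let $P_Q$ be the $L^2(Q)$ projection onto polynomials of total degree less than $\nu+d/2$. There is a constant $C$, depending only on $\nu$ and $d$, such that for all $f\in\Hs$ and $j\ge0$,
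\[\sum_{Q\text{ of level }j}\norm{f-P_Qf}_{L^\infty(Q)}^2\le C2^{-2\nu j}\norm f_\Hs^2.\]
\end{lemma}

\begin{proof}
Let $|f|_Q$ be the Sobolev--Slobodeckij seminorm of order $\nu+d/2$ on $Q$. If $Q$ has side $h$, then $\norm{f-P_Qf}_{L^\infty(Q)}\le Ch^\nu|f|_Q$ \citep[\S3]{bs}. Now $|f|_Q^2$ is the integral of a fixed non-negative function over $Q$, or over $Q\times Q$, so $\sum_Q|f|_Q^2\le|f|_X^2\le C\norm f_\Hs^2$.
\end{proof}

\subsection{Optimal Rates}

For the lower bound, we build $f$ from flat-bottomed wells, each placed at random in the floor of a larger one. The depths of the wells determine the profile. The choice of which floor contains which well determines how hard they are to find.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $V$ is bounded away from zero, then $N_V$ and $1/V$ are bounded, and we may take $f=0$. So suppose $V(t)\to0$ as $t\to0$.

\emph{Sizes and heights.} Let $\gamma=\max(2,2/\nu)$, and let $A\ge16$ be a constant to be chosen. Set
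\[\ell_0=1,\qquad\ell_m=\frac{\ell_{m-1}}{Am^\gamma},\qquad y_m=\inf\{t\in(0,1]:V(t)\ge\ell_{m+2}^d\}.\]
The $y_m$ are non-increasing, with $0<y_m\le\ell_{m+2}^\nu$. By right-continuity, $t\ge y_m$ if and only if $V(t)\ge\ell_{m+2}^d$.

For $0<\eps<y_0$, let $m(\eps)$ be the index $m\ge1$ with $y_m\le\eps<y_{m-1}$. Then $m(\eps)\to\infty$ as $\eps\to0$, and for $m=m(\eps)$,
\begin{equation}
\label{eq:m}
\ell_{m+2}^d\le V(\eps)<\ell_{m+1}^d,\qquad m=O(\log(1/\eps)),
\end{equation}
the last because $\eps<\ell_{m+1}^\nu\le16^{-\nu m}$.

\emph{Parents.} For $m\ge1$, define
\[p_0(m)=\min\{p\ge0:y_p\le\ell_{m+1}^\nu\}\le m-1,\qquad w_m=(\ell_{p_0(m)}/\ell_m)^d,\]
so that $w_m\to\infty$. Set $m_1=1$, and let $m_{k+1}$ be the first $m>m_k$ with $w_m\ge2w_{m_k}$. If $m=m_k$, give $m$ the parent $p(m)=p_0(m)$, and the slot number $k\le m$. Otherwise, give $m$ the parent $p(m)=m-1$, and the slot number $0$. Indices with a common parent have different slot numbers, and in all cases
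\begin{equation}
\label{eq:parent}
y_{p(m)}\le\ell_{m+1}^\nu\le A^{-\nu}m^{-2}\ell_m^\nu.
\end{equation}

\emph{The function.} We place open cubes $Q_m$ of side $\ell_m$ recursively, starting from the interior $Q_0$ of $X$. The floor $F_m$ is the concentric closed cube of side $\ell_m/2$. In each floor $F_p$, mark a row of disjoint open cubes, called slots, of sides $\ell_p/(4(k+1)^2)$ for $k\ge0$. They fit, as these sides sum to less than $\ell_p/2$.

If $m$ has parent $p$ and slot number $k$, then slot $k$ of $F_p$ contains a grid of
\begin{equation}
\label{eq:G}
G_m=\bigg\lfloor\frac{\ell_p}{4(k+1)^2\ell_m}\bigg\rfloor^d\ge\bigg(\frac{\ell_p}{8(k+1)^2\ell_m}\bigg)^d
\end{equation}
disjoint open cubes of side $\ell_m$. Here we have used $\ell_p/\ell_m\ge16m^2\ge4(k+1)^2$. Choose $Q_m$ uniformly among them, making these choices independently for each $m$.

Fix a smooth $\psi:\R^d\to[0,1]$, supported in $Q_0$ and equal to one on $F_0$. Let $\psi_m$ be its rescaling to $Q_m$, and set
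\[f=y_0-\sum_{m\ge1}(y_{p(m)}-y_m)\psi_m.\]
By scaling, $\norm{\psi_m}_\Hs\le C\ell_m^{-\nu}$. By \eqref{eq:parent}, the series converges absolutely in $\Hs$, and $\norm f_\Hs\le CA^{-\nu}$ with $C$ independent of $A$. We choose $A$ to make this at most $R$.

\emph{The profile.} The cubes containing a point $x$ form a single line of descent, along which the series telescopes. If the line is infinite, then $f(x)=0$. If it ends at $m\ge1$, then $y_m\le f(x)\le y_{p(m)}$, and otherwise $f(x)=y_0$. Also, $f\le y_m$ on $F_m$. Hence $\min f=0$, and for $m=m(\eps)$,
\begin{equation}
\label{eq:S}
F_m\subseteq S(\eps)\subseteq\bigcup_{i\ge m}Q_i.
\end{equation}
If $i\ge m$ and $\ell_i^\nu\le\eps$, then $y_{p(i)}\le\eps<y_{m-1}$ by \eqref{eq:parent}, so $p(i)\ge m$. The union in \eqref{eq:S} is therefore unchanged if we retain only the cubes with $\ell_i>\eps^{1/\nu}$. This gives
\[(\ell_m/2)^d\le V_f(\eps)\le\sum_{i\ge m}(3\ell_i)^d\le2(3\ell_m)^d.\]
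By \eqref{eq:m}, $V_f=\Theta^*(V)$, for every outcome of the random choices.

\emph{Hiding the wells.} Fix $m,n\ge1$. Condition on the seed of the strategy, and on the grid positions, within their slots, of all wells other than $m$. Let $f_0$ be $f$ with the terms for $m$ and its descendants removed. Then $f_0$ does not depend on the position of $Q_m$, and $f=f_0$ outside $Q_m$.

When the strategy is run on $f_0$, the points $x_1,\dots,x_n,x_n^*$ meet at most $n+1$ of the possible positions of $Q_m$. If $Q_m$ is in any other position, the strategy chooses the same points when run on $f$. Thus, for the run on $f$,
\[\P(x_n^*\in Q_m)\le(n+1)/G_m.\]

Set $W_k=\bigcup_{i\ge k}Q_{m_i}$, and $n_k=\lfloor k^{-2d-2}w_{m_k}\rfloor$, which is positive for large $k$. By \eqref{eq:G}, and as $w_{m_i}\ge2^{i-k}w_{m_k}$ for $i\ge k$,
\[\P(x_{n_k}^*\in W_k)\le\frac{Cn_k}{w_{m_k}}\sum_{i\ge k}i^{2d}2^{k-i}=O(k^{-2}).\]
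By the Borel--Cantelli lemma and Fubini's theorem, we can fix $f$ so that, almost surely, $x_{n_k}^*\notin W_k$ for all large $k$.

Given $\eps$, let $m=m(\eps)$, and choose $k$ with $m_k\le m<m_{k+1}$. A well whose index is not among the $m_i$ lies inside its predecessor, so $S(\eps)\subseteq W_k$ by \eqref{eq:S}. Hence almost surely, for all small $\eps$,
\[T(\eps)>n_k=\Omega^*(w_{m_k}).\]

It remains to compare $w_{m_k}$ with $N_V(\eps)$. Let $V(\eps)^{\nu/d}\le t\le1$, so that $t\ge\ell_{m+2}^\nu$. If $t>\ell_2^\nu$, then $V(t)t^{-d/\nu}$ is bounded. Otherwise, choose $1\le i\le m$ with $\ell_{i+2}^\nu\le t\le\ell_{i+1}^\nu$, and let $p=p_0(i)$. Either $p=0$, or $y_{p-1}>\ell_{i+1}^\nu\ge t$, and in both cases $V(t)\le\ell_p^d$. Thus
\[V(t)t^{-d/\nu}\le w_i(\ell_i/\ell_{i+2})^d\le Cm^{2\gamma d}w_{m_k},\]
since $w_i\le2w_{m_k}$ for all $i<m_{k+1}$. So $N_V(\eps)=O^*(w_{m_k})$, proving the first claim.

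\emph{Naive strategies.} Repeat the construction, giving every $m$ the parent $m-1$ and the slot number $0$. The bounds on the norm and the profile are unaffected, and now $S(\eps)\subseteq Q_{m(\eps)}$.

The cube $Q_m$ is independent of the design, and uniform over $G_1\cdots G_m\ge(8^m\ell_m)^{-d}$ disjoint positions. So with probability at least $1-m^{-2}$, it contains none of the first $n_m'=\lfloor m^{-2}(8^m\ell_m)^{-d}\rfloor$ design points. On that event, the guess at time $n_m'$ is the same as for $f_0$. The latter guess lies in $Q_m$ with probability at most $1/G_m\le m^{-2}$.

As before, we can fix $f$ so that almost surely $T(\eps)>n'_{m(\eps)}$ for all small $\eps$. Since $\log(1/\ell_m)\sim\gamma m\log m$, \eqref{eq:m} gives $n'_{m(\eps)}=V(\eps)^{-1+o(1)}$. As $V(\eps)\ge\eps^{d/\nu}$, the second claim follows.
\end{proof}

We turn to the upper bound. In the next two lemmas, the parameters $(\sigma,\theta)$ may vary with $n$ in a compact subset of $(0,\infty)^{1+d}$, on which the constants depend. We first show that a small cube can hold only a few poorly predicted observations. This is a local form of a determinant argument from greedy approximation \citep{dpw}, which \citet{vp} applied to expected improvement.

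\begin{lemma}
\label{lem:var}
There is a constant $C_0\ge1$ with the following property. For any design sequence, and any dyadic cube $Q$ of side $h$, at most $C_0\log(2/h)$ times $n$ satisfy both $x_{n+1}\in Q$ and $s_n(x_{n+1})\ge C_0h^\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:post}, $s_n(x)$ is the least norm of a functional $g\mapsto g(x)-\sum\lambda_ig(x_i)$ with $\sum\lambda_i=1$. Changing $\theta$ alters these norms by a bounded factor, so we may take $\theta$ fixed.

As $x$ ranges over $Q$, the functionals $g\mapsto P_Qg(x)$ span a space of finite dimension $p$, depending only on $\nu$ and $d$. By Lemma~\ref{lem:poly}, each differs from evaluation at $x$ by at most $Ch^\nu$ in norm. So for some constant $\Lambda$, all differences $K_x-K_y$ with $x,y\in Q$ lie within $\Lambda h^\nu$ of one $p$-dimensional subspace.

Let $u_0,\dots,u_m$ be design points in $Q$, in the order chosen, each having $s_n\ge2\Lambda h^\nu$ when it was selected. Let $G$ be the Gram matrix of the vectors $K_{u_i}-K_{u_0}$, $1\le i\le m$. By \eqref{eq:post}, each vector is at distance at least $2\Lambda h^\nu$ from the span of the earlier ones. Hence $\det G\ge(4\Lambda^2h^{2\nu})^m$.

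The eigenvalues of $G$ are at most $4m$, and all but the largest $p$ sum to at most $m\Lambda^2h^{2\nu}$. If $m\ge2p$, the inequality of arithmetic and geometric means gives
\[\det G\le(4m)^p(2\Lambda^2h^{2\nu})^{m-p}.\]
Together, these bounds imply $2^m\le(2m\Lambda^{-2}h^{-2\nu})^p$, so $m=O(\log(2/h))$.
\end{proof}

We can now bound the time expected improvement needs to minimize over a subset of $X$. Any other observations may be made between the steps we count.

\begin{lemma}
\label{lem:count}
Let $f\in\Hs$, let $\eps=2^{-I}$ for an integer $I\ge1$, and let $D\subseteq X$ be a compact set meeting $S(\eps)$. Suppose that for each $t=2^{-i}$, $1\le i\le I$, the set $D\cap S(t)$ is covered by $B$ cubes of side $4t^{1/\nu}$. Then at most $CBI^{2+d/2\nu}$ times $n$ are such that $x_{n+1}$ maximizes $EI_n$ over $D$, and $z_n^*>\min f+2\eps$. The constant $C$ depends on $f$ only through a bound on $\norm f_\Hs$.
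\end{lemma}

\begin{proof}
Let $\Delta_n=z_n^*-\min_Df$, a bounded non-increasing sequence. At the times in question $\Delta_n>\eps$. Applying \eqref{eq:eibounds} at a minimizer of $f$ over $D$, we obtain
\[EI_n(x_{n+1})\ge c_1\Delta_n,\]
for a constant $0<c_1\le1$. If $z_n^*-f(x_{n+1})\ge c_1\Delta_n/2$, then $\Delta_{n+1}\le(1-c_1/2)\Delta_n$. This can happen at only $O(I)$ of our times.

At the remaining times, write $s=s_n(x_{n+1})$. The upper bound in \eqref{eq:eibounds} gives $s\ge c\Delta_n$. Set $u=(\hat f_n(x_{n+1})-z_n^*)/(\sigma s)$. If $u>0$, then $\tau(-u)\le\varphi(u)$, so by \eqref{eq:ei},
\[c_1\eps\le EI_n(x_{n+1})\le2\sigma e^{-u^2/2}.\]
In any case, therefore, $u\le C\sqrt I$. By \eqref{eq:post}, $f(x_{n+1})-z_n^*\le C\sqrt I\,s$. As $z_n^*-\min f\le\Delta_n+\eps\le2\Delta_n$, we conclude that for some $C_1\ge1$,
\[\max\big(\eps,\,f(x_{n+1})-\min f\big)\le C_1\sqrt I\,s.\]

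Round $C_1\sqrt I\,s$ up to an integer power of two, and let $t$ be the lesser of this and one. Then $t=2^{-i}$ for some $0\le i\le I$, and $s\ge t/(2C_1\sqrt I)$. If $t<1$, the point $x_{n+1}$ lies in $D\cap S(t)$, and if $t=1$, it lies in $X$.

Fix $t$, and let $h$ be the largest power of two with $C_0h^\nu\le t/(2C_1\sqrt I)$. The set containing $x_{n+1}$ is covered by $O(BI^{d/2\nu})$ dyadic cubes of side $h$. By Lemma~\ref{lem:var}, each accounts for $O(I)$ times with this value of $t$. Summing over the $I+1$ values of $t$ completes the proof.
\end{proof}

To prove the theorem, we show that one of the sets $D_{k,l}$ satisfies these conditions with $B$ close to $N_f(\eps)$.

\begin{proof}[Proof of Theorem~\ref{thm:ei}]
We may assume $f$ is not constant. Almost surely, the initial design is then finite, and the parameters afterwards stay in a compact set. As $T$ and $N_f$ are non-increasing, it suffices to show that $T(2\eps)=O^*(N_f(\eps))$ for $\eps=2^{-I}$, as $I\to\infty$ through the integers.

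Write $V=V_f$. Let $l=\lfloor I/\nu\rfloor$, and let $k$ be least with $2^k\ge I/V(\eps)$. Then $k,l=O(I)$, and $\eps^{1/\nu}\le2^{-l}<2\eps^{1/\nu}$. The set $D=D_{k,l}$ meets $S(\eps)$, except with probability at most
\[(1-V(\eps))^{2^k}\le e^{-I}.\]

For $t=2^{-i}$, $1\le i\le I$, let $Z_t$ count the cubes defining $D$ which meet $S(t)$. Their centres lie within $2t^{1/\nu}$ of $S(t)$. By Lemma~\ref{lem:cover}, that neighbourhood has volume at most $12^dV(t)$, so $\E Z_t\le CIV(t)/V(\eps)$. By Markov's inequality, except with probability at most $I^{-2}$,
\[Z_t\le CI^4V(t)/V(\eps)\quad\text{for all these }t.\]
We can cover $D\cap S(t)$ either by these $Z_t$ cubes, or by the cubes of Lemma~\ref{lem:cover}. By \eqref{eq:N}, the smaller cover has at most $B=\lceil CI^4N_f(\eps)\rceil$ members.

Let $m=\lceil BI^{3+d/2\nu}\rceil$. The pair $(k,l)$ is drawn with probability $\pi\ge cI^{-4}$ at each step. By a Chernoff bound, it occurs at least $m$ times in the first $\lceil2m/\pi\rceil$ draws, except with probability at most $e^{-m/4}$.

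The exceptional probabilities are summable in $I$, so almost surely none of the exceptions occurs for large $I$. For large $I$, the number $m$ also exceeds the bound in Lemma~\ref{lem:count}. The loss is thus at most $2\eps$ within $\lceil2m/\pi\rceil=O^*(N_f(\eps))$ steps of the initial design.

Finally, with fixed parameters, we may apply Lemma~\ref{lem:count} with $D=X$ and $B=O(\eps^{-d/\nu})$. A fixed proportion of the first $n$ steps have $l=0$, except with exponentially small probability. This gives the uniform bound $O^*(n^{-\nu/d})$ noted after the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Suppose $V(t)=t^{(d-\kappa)/\nu+o(1)}$. Then $M_V(\delta)=\delta^{-\kappa/\nu+o(1)}$, and $V(\eps)^{\nu/d}=\eps^{1-\kappa/d+o(1)}$, so
\[N_V(\eps)=\eps^{-\frac{\kappa(d-\kappa)}{\nu d}+o(1)}.\]
The first part follows from Theorem~\ref{thm:ei}, and from Theorem~\ref{thm:lower} with $V(t)=t^{(d-\kappa)/\nu}$.

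For the second part, we show that if one accuracy is expensive, then $f$ is flatter at some coarser accuracy. Choose $\beta\in(\frac14,1)$ with $\beta d/\nu<1/a$. For $0<t<1$, define $\rho(t)\in[0,1]$ by $V_f(t)=t^{\rho(t)d/\nu}$. Call $\eps$ \emph{slow} if $N_f(\eps)>\eps^{-\beta d/\nu}$.

If $\eps$ is slow, then by the definition of $N_f$ there exists $t=\eps^\gamma$ with
\[0<\gamma\le\rho(\eps),\qquad\gamma(1-\rho(t))>\beta.\]
Hence $\eps\le t\le\eps^\beta$, and
\[\rho(t)<1-\beta/\rho(\eps)\le\rho(\eps)-(2\sqrt\beta-1).\]
If $t$ is also slow, we can repeat this step. As $\rho$ takes values in $[0,1]$, we can do so at most $L=\lceil1/(2\sqrt\beta-1)\rceil$ times. So with $c=\beta^L$, every interval $[\eps_0,\eps_0^c]$, $0<\eps_0<1$, contains an $\eps$ which is not slow.

Given $n$, take such an $\eps$ in $[n^{-2a/c},n^{-2a}]$, and set $m=\lfloor(4\eps)^{-1/a}\rfloor$. For large $n$, we have $n\le m\le n^{2/c}$. By Theorem~\ref{thm:ei}, $T(4\eps)=O^*(\eps^{-\beta d/\nu})$, which is eventually at most $m$. Thus $r_m\le4\eps\le m^{-a}$.
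\end{proof}

\subsection{Unknown Smoothness}

The following facts apply to both forms of beam search.

\begin{lemma}
\label{lem:beam}
Let $f\in\Hs$, and fix $q=\lceil\nu+d/2\rceil$.
\begin{enumerate}
\item The run $(q,J,b)$ is first completed by time $O(J^4b^22^b)$.
\item There are numbers $e(Q)\ge0$ such that $v(Q)\le\min_Qf+e(Q)$, and
\[\sum_{Q\text{ of level }j}e(Q)^2\le C2^{-2\nu j}.\]
\item Suppose a cube $Q$ of level $j$ is probed in step 1, and $v(Q)\le\min f+t$. If $S(t)$ meets at most $2^b$ cubes of level $j$, then $Q$ is kept.
\end{enumerate}
\end{lemma}

\begin{proof}
A run $(q',J,b)$ in stage $k$ uses $O(q'^dJ^22^b)=O(2^k/(q'Jb)^2)$ observations. The first $k$ stages therefore use $O(2^k)$ observations, giving the first claim.

For the second, let $e(Q)$ be twice the uniform error of the interpolant on $Q$. Interpolation reproduces $P_Qf$, and its norm on continuous functions depends only on $q$ and $d$. So $e(Q)\le C\norm{f-P_Qf}_{L^\infty(Q)}$, and we may apply Lemma~\ref{lem:poly}.

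For the third, $v(Q')$ is always a value of $f$ on $Q'$. Every cube with $v(Q')\le v(Q)$ thus meets $S(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beam}]
Again it suffices to bound $T(2\eps)$ for $\eps=2^{-I}$. Write $V=V_f$, and $\delta=V(\eps)^{\nu/d}\ge\eps$. Take $J=\lceil I/\nu\rceil+J_0$, with the constant $J_0\ge0$ large enough that $e(Q)\le\eps$ for all cubes of level $J$. Let $j\le J$ be the least non-negative integer with $2^{-dj}\le V(\eps)$.

For $1\le i\le j$, we have $\delta\le2^{-\nu(i-1)}$. A cube of level $i$ meeting $S(\eps)$ thus has $v(Q)\le\min f+t$, where $t=C2^{-\nu i}\ge\delta$. If $t\le1$, then by Lemma~\ref{lem:cover}, the number of cubes of level $i$ meeting $S(t)$ is
\[O(V(t)t^{-d/\nu})=O(N_f(\eps)).\]
If $t>1$, then $i$ is bounded, and the same bound holds. So we can choose $b$ with $2^b=O(N_f(\eps))$ such that, by Lemma~\ref{lem:beam} and induction on $i$, the run $(q,J,b)$ keeps every cube of level $j$ meeting $S(\eps)$.

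By Lemma~\ref{lem:cover}, at least $cV(\eps)2^{dJ}$ cubes of level $J$ meet $S(\eps)$. Each is one of the $2^{d(J-j)}$ such subcubes of a kept cube of level $j$. The probability that step 2 probes none of them is therefore at most
\[\exp\big(-cJV(\eps)2^{dj}\big)\le e^{-cJ},\]
which is summable in $I$. Probing any of them gives a value at most $\min f+2\eps$. As $J,b=O(I)$, the run is completed by time $O^*(N_f(\eps))$.

The proof of Corollary~\ref{cor:rates} used no other property of the strategy, so it applies here too.
\end{proof}

\subsection{Naive and Deterministic Strategies}

Against a deterministic strategy, we can raise $f$ slightly at every point the strategy will use. This is the classical method of fooling functions \citep[see][]{novak}, arranged so that one function works at all times.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\phi\ge0$ be a smooth function supported in $[-1,1]^d$, whose integer translates sum to one. For $k\ge1$, set
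\[h_k=(4^{d+2}k^22^k)^{-1/d},\qquad y_k=k^{-2}2^{-k/2}h_k^\nu.\]
We run the strategy while defining functions $\chi_k$. At time $n$, we answer its query with
\[z_n=\sum_{k:\,2^k<n}y_k\chi_k(x_n)+\sum_{k:\,2^k\ge n}y_k.\]
After time $2^k$, we let $\chi_k$ be the sum of those functions $\phi(\cdot/h_k-m)$, $m\in\mathbb Z^d$, which are non-zero at one of the points $x_n$ or $x_n^*$, $n\le2^k$. Then $\chi_k=1$ at all these points. Hence $f=\sum_ky_k\chi_k$ satisfies $f(x_n)=z_n$ for every $n$, and we have described the run of the strategy on $f$.

Each $\chi_k$ has at most $2^{d+k+1}$ terms, and their supports have bounded overlap. For integers $s\ge0$, this gives
\[\norm{\chi_k}_{H^s(\R^d)}\le C_s2^{k/2}h_k^{d/2-s}.\]
The bound extends to real $s\ge0$ by H\"older's inequality in the Fourier domain. Taking $s=\nu+d/2$, we find $\norm{y_k\chi_k}_\Hs\le Ck^{-2}$, so $f\in\Hs$.

The support of $\chi_k$ has volume at most $2^{d+k+1}(2h_k)^d=1/(8k^2)$. So $f$ is non-negative, and vanishes on a set of volume at least $\frac12$. Finally, $f(x_n^*)\ge y_k$ whenever $n\le2^k$, and $y_k=ck^{-2-2\nu/d}2^{-k(\nu/d+1/2)}$.
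\end{proof}

It remains to find the deterministic upper bound. The errors $e(Q)$ are square-summable, so when many cubes meet $S(\eps)$, most of them are probed very accurately. Such cubes are hard to displace from the beam. We will use this fact in place of random sampling.

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
If $T(\eps)\ge\eps^{-1/a+o(1)}$ as $\eps\to0$, then $\alpha\le a$. If $T(\eps)\le\eps^{-1/a+o(1)}$ along some sequence $\eps\to0$, then $\alpha\ge a$.

For naive strategies, \citet[Theorem 1]{bull} gives a fixed design and interpolant with $r_n=O(n^{-\nu/d})$ on every $f\in\Hs$. The converse is the second claim of Theorem~\ref{thm:lower}, with $V(t)=t^{d/\nu}$.

For general strategies, Corollary~\ref{cor:rates} and Theorem~\ref{thm:beam} give $\alpha\ge4\nu/d$. The converse is Theorem~\ref{thm:lower} with $V(t)=t^{d/2\nu}$, for which $N_V(\eps)=\eps^{-d/4\nu}$.

For deterministic strategies, that same lower bound and Theorem~\ref{thm:det} give the converse. We must therefore show that deterministic beam search attains the stated exponent on each $f\in\Hs$.

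\emph{Choice of accuracies.} For integers $j\ge0$ and $i\ge1$, let $2^{L(j,i)}$ be the number of cubes of level $j$ meeting $S(2^{-\nu i})$. Then
\[L(0,i)=0,\qquad L(j,i)\le L(j+1,i)\le L(j,i)+d.\]
Let $J(i)$ be the least $j$ with $L(j,i)\ge2\nu(i-j)$. We have $1\le J(i)\le i$, and $dJ(i)\ge2\nu(i-J(i))$. Hence
\[\lambda:=\liminf_{i\to\infty}\frac{J(i)}i\in\Big[\frac{2\nu}{2\nu+d},1\Big].\]
From now on, let $I\to\infty$ along a sequence on which $J:=J(I)=\lambda I+o(I)$.

By the minimality of $J(i)$, for all $j\ge0$,
\[L(j,i)\le2\nu(i-J(i)+1)+d(j-J(i)+1)^+.\]
Uniformly over $1\le i\le I$, we have $J(i)\ge\lambda i-o(I)$, and thus
\begin{equation}
\label{eq:L}
L(j,i)\le2\nu(1-\lambda)i+d(j-\lambda i)^++o(I).
\end{equation}

\emph{An accurately probed chain.} At least $2^{2\nu(I-J)}$ cubes of level $J$ meet $S(2^{-\nu I})$. Choose one uniformly at random, and let $Q_j$ be the cube of level $j$ containing it, for $1\le j\le J$. Any given cube equals $Q_j$ with probability at most $\min(1,2^{d(J-j)-2\nu(I-J)})$. By Lemma~\ref{lem:beam},
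\[\E\,e(Q_j)^2\le C2^{-2\nu i_j},\qquad i_j:=\max\Big(j,\ I-\Big(1+\frac d{2\nu}\Big)(J-j)\Big).\]
Note that $j\le i_j\le I$, and $i_J=I$. We may thus fix a chain for which $\sum_j2^{2\nu i_j}e(Q_j)^2\le CI$. Each of its cubes meets $S(2^{-\nu I})$, so
\begin{equation}
\label{eq:chain}
v(Q_j)\le\min f+t_j,\qquad t_j:=C\sqrt I\,2^{-\nu i_j}.
\end{equation}

\emph{The width of the beam.} We have $t_j\le2^{-\nu i}$ for an integer $i\le i_j$ with $i=i_j-O(\log I)$. If $i<1$, then $j=O(\log I)$, and there are only $2^{o(I)}$ cubes of level $j$. Otherwise, \eqref{eq:L} applies. In either case, $S(t_j)$ meets at most $2^{IF(j/I)+o(I)}$ cubes of level $j$, uniformly in $j\le J$, where
\begin{align*}
F(x)&:=2\nu(1-\lambda)\,\iota(x)+d\big(x-\lambda\,\iota(x)\big)^+,\\
\iota(x)&:=\max\Big(x,\ 1-\Big(1+\frac d{2\nu}\Big)(\lambda-x)\Big).
\end{align*}
As $F$ is Lipschitz, and $J/I\to\lambda$, it suffices to bound $F$ on $[0,\lambda]$.

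The two terms defining $\iota$ agree at $\rho:=1-(1+2\nu/d)(1-\lambda)$, which lies in $[0,\lambda]$. On $[0,\rho]$, we have $\iota(x)=x$, so
\[F(x)=(2\nu+d)(1-\lambda)x=d(1-\rho)x\le d\rho(1-\rho)\le d/4.\]
On $[\rho,\lambda]$, the function $\iota$ is affine, so $F$ is convex. At the right endpoint, $\iota(\lambda)=1$, and
\[F(\lambda)=2\nu(1-\lambda)\le\frac{2\nu d}{2\nu+d}.\]
Thus $F\le\Gamma:=\max\big(d/4,\ 2\nu d/(2\nu+d)\big)$ on $[0,\lambda]$.

By Lemma~\ref{lem:beam} and induction on $j$, for some $b=\Gamma I+o(I)$, the run $(q,J,b)$ probes and keeps every $Q_j$. By \eqref{eq:chain} with $j=J$,
\[T\big(C\sqrt I\,2^{-\nu I}\big)\le2^{\Gamma I+o(I)}.\]
We conclude that $\alpha\ge\nu/\Gamma=\min(4\nu/d,\ \nu/d+1/2)$.
\end{proof}

\end{document}
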